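# Beyond Abelian Symmetry: Equivariant Tree Models Are Defined in Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant tree model is a Markov process on a tree, observed at the leaves, whose parameters are invariant under a finite group acting on the $k$ states. Draisma and Eggermont proved that when the group is Abelian, the Zariski closure of the model is cut out by equations whose degree does not depend on the tree. We remove the Abelian hypothesis. For every finite group and every tree, equations of degree at most $(2k^2)^{2k^4}$ suffice, and membership can be tested in deterministic polynomial time.

The proof adapts the incremental basis construction that Chen and Moitra introduced for learning mixtures of subcubes. We carry it out over a power series ring, where it lets us compare two unrelated approximations of one tensor and move leaves from one to the other. The same technique shows that border rank equals symmetric border rank for every symmetric tensor whose border rank is smaller than its order.

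## 1 Introduction

### 1.1 Background

Let a finite group $G$ act on a set $B$ of $k\ge 2$ states, and let $\mathcal T$ be a tree with $n$ leaves, rooted at an internal vertex. The *equivariant tree model* [DK09] generates a sample in two steps:

1. The root receives a state from a $G$-invariant distribution.
2. States propagate along the edges, each edge having its own transition matrix $P$ with $P(gb,gb')=P(b,b')$. Only the states at the leaves are reported.

The distribution of a sample is a tensor in $V^{\otimes n}$, where $V=\mathbb C^B$. As is customary, we let the invariant parameters range over $\mathbb C$ without normalization and write $X(\mathcal T)$ for the Zariski closure of the resulting tensors. Polynomials that vanish on $X(\mathcal T)$ are called *phylogenetic invariants*. We study the following problem.

**Question 1.** *For fixed $G$ and $B$, is there a $D$ such that every $X(\mathcal T)$ is the zero set of polynomials of degree at most $D$?*

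Sturmfels and Sullivant [SS05] conjectured a degree bound for an Abelian group acting on itself. Michałek and Ventura [MV17] proved that a bound exists in this case, even for generators of the ideal. Michałek [Mic13] obtained a scheme-theoretic bound for groups with a normal Abelian subgroup that acts freely and transitively. All of these models are toric.

For the trivial group, Question 1 amounts to finding equations for tensors of bounded border rank and arbitrary order, and it was answered by Draisma and Kuttler [DK14]. Draisma and Eggermont [DE15] extended their theorem to all Abelian groups. To our knowledge, the general non-Abelian case has remained open.

### 1.2 Our Results and Techniques

We answer Question 1 for every finite group.

**Theorem 1.1.** *For every $G$, $B$ and $\mathcal T$, the variety $X(\mathcal T)$ is the zero set of polynomials of degree at most $(2k^2)^{2k^4}$.*

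Like the theorems of [DK14, DE15], this is a set-theoretic statement. We do not claim that the polynomials generate the ideal.

The difficulty lies at vertices of high valency, so the essential case is a star. For $G$-modules $V_1,\dots,V_n$, let $X(V_1,\dots,V_n)$ be the closure of the set of tensors
$$\sum_{b\in B} f_1(b)\otimes\cdots\otimes f_n(b),\qquad f_l:B\to V_l\ \text{equivariant}.$$
Given a partition $\mathcal P$ of $[n]$, we can *merge* each block $S$ into one leaf with module $V_S=\bigotimes_{l\in S}V_l$. This gives a larger variety $X_{\mathcal P}$ in the same space. Our main structural result is that partitions with few blocks detect everything.

**Theorem 1.2.** *A tensor lies in $X(V_1,\dots,V_n)$ if and only if it lies in $X_{\mathcal P}$ for every partition $\mathcal P$ with at most $2k^2$ blocks.*

A star model is a mixture of $k$ product distributions. Chen and Moitra [CM19] analyze such a mixture through the entrywise products of the rows of its marginals matrix. These products lie in a $k$-dimensional space. Their procedure GrowByOne adds one coordinate at a time, and they show that once no single coordinate enlarges the span, no set of coordinates does. They also observe that relations among the products can be read from moments on *disjoint* sets of coordinates, and that these moments do not depend on how the mixture is realized.

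Points of the closure are limits in which components collide and weights diverge. We therefore work over $\mathbb C[[\varepsilon]]$, where spans become lattices. Chains of lattices can be arbitrarily long, but the incremental construction survives.

**Lemma 1.3 (Informal).** *The lattice generated by all entrywise products is generated by the products from at most $k-1$ leaves.*

The lemma lets us express most leaves in terms of a few others, in many disjoint ways. These expressions do not respect $G$, and the rest of the proof is about restoring the symmetry.

### 1.3 Applications

Theorem 1.1 covers the Jukes–Cantor model, $G=\mathrm{Sym}(B)$, on any number of states. For $k\ge5$, which includes the twenty amino acids, this group falls outside both [DE15] and [Mic13]. We also extend the membership test of [DE15] to all groups.

**Theorem 1.4.** *Fix $G$ and $B$. There is a deterministic polynomial-time algorithm that, given a tree $\mathcal T$ and the $k^n$ rational entries of a tensor $T$, decides whether $T\in X(\mathcal T)$.*

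### 1.4 More Results

Our techniques also apply to symmetries that permute the leaves. A tensor has *border rank* at most $k$ if it is a limit of sums of $k$ product tensors. It has *symmetric border rank* at most $k$ if it is a limit of sums of $k$ powers $v^{\otimes d}$. The border version of Comon's problem asks when these two ranks of a symmetric tensor agree [BGL13].

**Theorem 1.5.** *If a complex symmetric tensor of order $d$ has border rank $k<d$, then its symmetric border rank is $k$.*

For exact rank, Zhang, Huang and Qi [ZHQ16] proved equality when $k\le d$. For border rank, Mańdziuk and Ventura [MV24] proved it for concise tensors of *minimal* border rank when $k\le d+1$, and for tame tensors of minimal border rank. Theorem 1.5 needs no minimality assumption.

### 1.5 Organization

- Section 2 defines moment lattices and outlines the argument.
- Section 3 proves Theorem 1.2.
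- Section 4 deduces Theorems 1.1 and 1.4.
- Section 5 proves Theorem 1.5.

## 2 Preliminaries

### 2.1 Notation and Definitions

The spaces $V_l$ are complex and finite-dimensional, and $V_\emptyset=\mathbb C$. We regard $T\in V_{[n]}$ as a multilinear form on the duals $V_l^*$ and call the indices $l$ *variables*. We always assume $T\ne0$. For $z\in V_S^*$, let $T[z]$ be the contraction of $T$ with $z$.

An operator *acts on $S$* if it has the form $M\otimes\mathrm{id}$ with $M\in\mathrm{End}(V_S)$. It commutes with operators and contractions on sets disjoint from $S$.

Let $\mathcal O=\mathbb C[[\varepsilon]]$ and $K=\mathbb C((\varepsilon))$. A bar denotes reduction modulo $\varepsilon$. We write $Z\to T$ if $Z$ has entries in $\mathcal O$ and $\bar Z=T$. We use the standard description of closures by formal curves (see [BCS97, §20.6]): a point $y$ lies in the closure of the image of a polynomial map $\psi$ on $\mathbb C^N$ if and only if $\psi(x)\to y$ for some $x\in K^N$.

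**Definition 2.1.** A *realization* of $T$ consists of a $G$-stable set $\Omega\subseteq B$, invariant weights $\pi:\Omega\to K$, and equivariant maps $f_l:\Omega\to V_l\otimes\mathcal O$ with all $\bar f_l(b)\neq0$, such that
$$\sum_{b\in\Omega}\pi(b)\,f_1(b)\otimes\cdots\otimes f_n(b)\ \to\ T.$$
A *base point* is a tuple of forms $a_l\in V_l^*$ with $\langle\bar f_l(b),a_l\rangle\ne0$ for all $l$ and $b$. We put $a_S=\bigotimes_{l\in S}a_l$.

Every $T\in X(V_1,\dots,V_n)$ has a realization: take a formal curve, discard the orbits whose terms are zero, and move powers of $\varepsilon$ into $\pi$. Conversely, a realization shows that $T\in X(V_1,\dots,V_n)$, even if the condition $\bar f_l(b)\ne0$ is dropped.

The ring $\mathcal O^\Omega$ has entrywise multiplication and the action $(gr)(b)=r(g^{-1}b)$. Write $\mathrm{ev}_b(r)=\overline{r(b)}\in\mathbb C$. We need three standard facts about its subalgebras, which always contain $1$.

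**Lemma 2.2.** *Let $R\subseteq\mathcal O^\Omega$ be an $\mathcal O$-subalgebra.*

1. *If $r\in R$ is a unit of $\mathcal O^\Omega$, then $r^{-1}\in R$.*
2. *Every $\mathbb C$-algebra homomorphism $\chi:R\to\mathbb C$ with $\chi(\varepsilon)=0$ equals $\mathrm{ev}_b$ for some $b$.*
3. *Call $b,b'$ equivalent if $\mathrm{ev}_b=\mathrm{ev}_{b'}$ on $R$. Then $R$ contains the indicator of each equivalence class. In particular, $\bar r\in R$ for all $r\in R$.*

*Proof.* Every $r$ satisfies $\prod_b(r-r(b))=0$. If $r$ is a unit, so is the constant term of this equation, and hence $r^{-1}\in\mathcal O[r]$. This proves (1).

The same equation shows that each $r$ lies in one of the subspaces $\ker(\chi-\mathrm{ev}_b)$. A complex vector space is not a finite union of proper subspaces, which proves (2).

For (3), interpolation gives an $r\in R$ whose reduction is the required indicator. Iterating $r\mapsto3r^2-2r^3$ converges $\varepsilon$-adically to this indicator, and submodules of $\mathcal O^\Omega$ are closed. ∎

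### 2.2 Moment Lattices and Reweighting

Fix a realization and a base point. Define the units $u_l=\langle f_l,a_l\rangle\in\mathcal O^\Omega$ and the linear maps
$$m_l:V_l^*\to\mathcal O^\Omega,\qquad m_l(x)=\langle f_l,x\rangle/u_l .$$
For $S\subseteq[n]$, let $m_S:V_S^*\to\mathcal O^\Omega$ be the linear map sending $\bigotimes x_l$ to $\prod m_l(x_l)$. Note that $m_S(a_S)=1$.

**Definition 2.3.** The *moment lattice* $\Lambda(S)$ is the $\mathcal O$-span of $m_S(V_S^*)$. Its ring of *multipliers* is
$$R(S)=\{r\in\mathcal O^\Omega: r\Lambda(S)\subseteq\Lambda(S)\}.$$
We abbreviate $\Lambda=\Lambda([n])$ and $R=R([n])$.

The lattice $\Lambda$ plays the role of the row span of the moment matrix in [CM19]. For disjoint sets we have $\Lambda(S\cup S')=\Lambda(S)\Lambda(S')$, so both $\Lambda(S)$ and $R(S)$ increase with $S$.

Put $\mu(z)=\sum_b\pi(b)u_1(b)\cdots u_n(b)\,z(b)$. The definition of a realization says that $\mu(\Lambda)\subseteq\mathcal O$ and $T(x)=\bar\mu(m_{[n]}(x))$. For $r\in R$, define the *reweighted tensor* by $T_r(x)=\bar\mu(r\,m_{[n]}(x))$. Equivalently,
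$$\sum_b r(b)\pi(b)\,f_1(b)\otimes\cdots\otimes f_n(b)\ \to\ T_r. \tag{1}$$
The set
$$J=\{r\in R:T_r=0\}=\{r\in R:\bar\mu(r\Lambda)=0\}$$
is an ideal containing $\varepsilon$. Let $Q=R/J$, a nonzero complex algebra of dimension at most $k$. The map $r\mapsto T_r$ is well defined and injective on $Q$.

**Lemma 2.4.**

1. *Each $R(S)$ is $G$-stable, and $T_{gr}=gT_r$. Hence $G$ acts on $Q$.*
2. *We have $m_l(gx)=m_l(ga_l)\cdot g(m_l(x))$.*
3. *For $r\in R(S)$ there is an operator $M_r$ acting on $S$ such that $T_{rs}=M_rT_s$ for all $s\in R$.*

*Proof.* Equivariance gives $g\langle f_l,x\rangle=\langle f_l,gx\rangle$, which implies part 2. It also shows that $(\prod_{l\in S}u_l)\Lambda(S)$ is $G$-stable, and this lattice has the same multipliers as $\Lambda(S)$. The identity $T_{gr}=gT_r$ follows from (1).

For part 3, we have $\Lambda(S)=m_S(V_S^*)+\varepsilon\Lambda(S)$. So there is a linear map $L:V_S^*\to V_S^*$ with $r\,m_S(z)-m_S(Lz)\in\varepsilon\Lambda(S)$ for all $z$. Multiplying by $s\,m_{[n]\setminus S}(x)$ and applying $\bar\mu$ gives $T_{rs}(z,x)=T_s(Lz,x)$. ∎

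### 2.3 Technical Overview

We prove Theorem 1.2 by induction on $n$. We may thus assume that $T$ has a realization after any pair of variables is merged, and we must split one such pair. There are three obstacles.

**A. No invariant base point.** A module may have no nonzero invariant linear form. Even in $V$, the invariant forms may all vanish on $\bar f_l(b)$. This is why we merge variables instead of contracting them. We still use a base point in the analysis, at the price of the factor $m_l(ga_l)$ in Lemma 2.4(2). We call this factor the *twist*.

**B. Unrelated realizations.** We will take the two missing maps $f_i,f_j$ from a reference realization in which $i$ and $j$ are unmerged. The states of two realizations need not correspond. However, Lemma 2.4(3) converts multipliers into operators on $T$ itself. If enough disjoint sets carry these operators, we obtain a homomorphism from a ring of multipliers of one realization to the algebra $Q$ of the other.

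**C. Removing the twist.** This can be impossible. For example, suppose that $G$ fixes every state, and let $T=v_1\otimes\cdots\otimes v_n$, where $G$ acts on $v_1,v_2$ by a nontrivial sign character and fixes the other vectors. Then $T$ is in the model after merging $1$ and $2$, but not before. We show that the only obstruction is a character of a state's stabilizer. We then choose $i,j$ so that these characters are trivial.

Algebras of operators that can be moved between the factors of a tensor are familiar as centroids or 111-algebras [JLP24]. Their relation to border rank appears in [BL16, JLP24].

## 3 Splitting a Merged Pair of Leaves

### 3.1 Few Variables Span the Lattice

Say that $A\subseteq S$ *spans* $S$ if $\Lambda(A)=\Lambda(S)$. To find a small spanning set, we measure progress in the space $\Phi=\Lambda(S)/\varepsilon\Lambda(S)$, whose dimension is between $1$ and $k$.

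For $A\subseteq S$ and $x\in\prod_{l\in S}V_l^*$, let $W_A(x)$ be the image in $\Phi$ of
$$m_A(V_A^*)\cdot\prod_{l\in S\setminus A}m_l(x_l).$$
Put $\delta(A)=\max_x\dim W_A(x)$. The products $\prod_{l\in S}m_l(x_l)$ span $\Phi$, so $\delta(\emptyset)=1$.

**Lemma 3.1.** *Every $S$ is spanned by a set $A$ with $|A|\le k-1$. Moreover, $A$ can be chosen to contain any given $P\subseteq S$ with $\delta(P)\ge|P|+1$.*

*Proof.* Start with $A=P$, or with $A=\emptyset$. Add a variable as long as this increases $\delta$. At the end,
$$|A|+1\le\delta(A)\le k,\qquad \delta(A\cup\{l\})=\delta(A)\quad\text{for all }l\in S.$$

Let $\mathcal U$ be the nonempty Zariski-open set of $x$ for which $\dim W_A(x)=\delta(A)$ and every $m_l(x_l)$ is a unit of $\mathcal O^\Omega$. For $x\in\mathcal U$, the inclusion $W_A(x)\subseteq W_{A\cup\{l\}}(x)$ is an equality, and its right side does not depend on $x_l$. So $W_A$ takes the same value at any two points of $\mathcal U$ that differ in one coordinate.

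Fix $x\in\mathcal U$. For generic $x'$, we stay in $\mathcal U$ when we change $x$ into $x'$ one coordinate at a time. Indeed, each step imposes an open condition on $x'$ that holds at $x'=x$. Hence $W_A(x)$ contains the class of $\prod_l m_l(x'_l)$ for generic $x'$, and therefore for all $x'$. Thus $W_A(x)=\Phi$.

By Nakayama's lemma, $z\Lambda(A)=\Lambda(S)$ for the unit $z=\prod_{l\in S\setminus A}m_l(x_l)$. Then $z^{-1}\Lambda(S)=\Lambda(A)\subseteq\Lambda(S)$, so $z^{-1}\in R(S)$. Lemma 2.2(1) gives $z\in R(S)$, and so $\Lambda(A)=z^{-1}\Lambda(S)=\Lambda(S)$. ∎

The step from "no single variable helps" to "no set of variables helps" is the local maximality argument of [CM19]. A related statement about generic contractions is [DK14, Lemma 4.4].

We use spanning sets through the following consequence. If $A$ spans $S$ and $C\subseteq S\setminus A$, then $\Lambda(C)\Lambda(A)\subseteq\Lambda(A)$. That is,
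$$\Lambda(C)\subseteq R(A). \tag{2}$$
Whenever (2) holds for disjoint sets $A$ and $C$, Lemma 2.4(3) gives, for each $z\in V_C^*$, an operator $M$ acting on $A$ with
$$T_s[z]=T_{m_C(z)s}[a_C]=M\,T_s[a_C]\qquad\text{for all }s\in R. \tag{3}$$

### 3.2 Comparing Two Realizations

Consider two realizations of $T$, each after merging a pair of variables. Assume that their base points come from the same forms $a_1,\dots,a_n$, with $a_i\otimes a_j$ used for a merged pair $\{i,j\}$. We call the first realization the *reference* and mark its objects with $\circ$.

**Lemma 3.2.** *Let $C,C'$ be disjoint sets of variables that are unmerged in both realizations. Let $A$ be a set of variables of the second realization, disjoint from $C\cup C'$, with $\Lambda(C)\subseteq R(A)$. Put $R_1=R^\circ(C)\cap R^\circ(C')$.*

1. *There is a $G$-equivariant $\mathbb C$-algebra homomorphism $h:R_1\to Q$ with $h(\varepsilon)=0$ and $T_{h(r)}=T^\circ_r$.*
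2. *Suppose that $l\notin A$ is unmerged in both realizations, $m_l^\circ(V_l^*)\subseteq R_1$, and $m_l(V_l^*)\subseteq R(A)$. Then $h(m_l^\circ(x))=m_l(x)+J$ for all $x$.*

*Proof.* Let $r\in R_1$. By Lemma 2.4(3), there are operators $N_r$ and $N_r'$, acting on $C$ and $C'$ respectively, with
$$T^\circ_{rs}=N_rT^\circ_s=N'_rT^\circ_s\qquad\text{for all }s\in R^\circ.$$
Since $N_r$ acts on $C$, we have $(N_rT)[a_C]=T[z_0]$ for some $z_0\in V_C^*$. Put $\rho=m_C(z_0)\in R(A)$. Then
$$T_\rho[a_C]=T[z_0]=N_r'\,T[a_C].$$
Now take any $z\in V_C^*$, and let $M$ be as in (3). The sets $A,C,C'$ are disjoint, so
$$T_\rho[z]=M\,T_\rho[a_C]=MN_r'\,T[a_C]=N_r'M\,T[a_C]=N'_r\,T[z]=T^\circ_r[z].$$
Hence $T_\rho=T_r^\circ$, and we set $h(r)=\rho+J$.

An element of $Q$ is determined by its tensor. So $h$ is well defined and linear, with $h(1)=1$ and $h(\varepsilon)=0$. It is equivariant by Lemma 2.4(1). If $\sigma\in R(A)$ is constructed from $s\in R_1$ as $\rho$ was from $r$, then, with $M_\rho$ acting on $A$,
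$$T_{\rho\sigma}=M_\rho T_\sigma=M_\rho N_sT=N_sM_\rho T=N_sT_r^\circ=T^\circ_{rs}.$$
Thus $h$ is multiplicative.

For part 2, let $s\in R$ represent the difference of the two sides. Both $T^\circ_{m^\circ_l(x)}[a_l]$ and $T_{m_l(x)}[a_l]$ equal $T[x]$, so $T_s[a_l]=0$. Equation (3), applied to the set $\{l\}$, gives $T_s=0$. ∎

### 3.3 Removing the Twist

Call a state $b\in\Omega$ *visible* if $\mathrm{ev}_b(J)=0$, so that $\mathrm{ev}_b$ is defined on $Q$. The visible states form a $G$-stable set. The next lemma turns a twisted map into $Q$ into the parameters of a new leaf.

**Lemma 3.3.** *Let $U$ be a $G$-module, let $a\in U^*$, and let $\alpha:U^*\to Q$ be linear with $\alpha(a)=1$. Suppose that*

*(i) $\alpha(gx)=\alpha(ga)\cdot g(\alpha(x))$ for all $g$ and $x$, and*

*(ii) $\mathrm{ev}_b(\alpha(ga))=1$ whenever $b$ is visible and $gb=b$.*

*Then there are an equivariant map $f:\Omega\to U\otimes\mathcal O$ and a unit $w\in\mathcal O^\Omega$ such that, for all $x$, the element $\langle f,x\rangle/w$ lies in $R$ and represents $\alpha(x)$.*

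*Proof.* First we show that $J$ contains the indicator of the invisible states. Let $e\in R$ be the indicator of the equivalence class of an invisible state $b$, as in Lemma 2.2(3). Choose $t\in J$ with $\mathrm{ev}_b(t)\ne0$. Then $te+1-e$ is a unit of $\mathcal O^\Omega$, and hence of $R$. Its product with $e$ is $te\in J$, so $e\in J$.

We can therefore choose representatives $c(g)\in R$ of $\alpha(ga)$ that equal $1$ on all invisible states. By (i),
$$c(gg')\equiv c(g)\cdot g(c(g')) \pmod J. \tag{4}$$

Let $\gamma(g)=\overline{c(g)}\in\mathbb C^\Omega$, which lies in $R$ by Lemma 2.2(3). Checking visible and invisible states separately, we see that $\gamma$ satisfies (4) exactly, and that $\gamma(g)(b)=1$ whenever $gb=b$. In particular $\gamma(1)=1$, so each $\gamma(g)$ is a unit.

Choose one state $b$ in each orbit and define
$$w_0(g^{-1}b)=\gamma(g)(b).$$
This is well defined, because $\gamma(sg)(b)=\gamma(s)(b)\gamma(g)(b)=\gamma(g)(b)$ when $s$ fixes $b$. At $b_1=g^{-1}b$ we have
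$$(g'w_0)(b_1)=\gamma(gg')(b)=w_0(b_1)\,\gamma(g')(b_1).$$
Thus $\gamma(g)=g(w_0)/w_0$ for every $g$.

The rest of the twist is removed by the averaging argument familiar from Hilbert's Theorem 90. Put
$$z=\frac1{|G|}\sum_g \frac{c(g)}{\gamma(g)}\in R.$$
Then $\bar z=1$, so $z$ is a unit of $R$. By (4), $(c(g)/\gamma(g))\cdot g(z)\equiv z\pmod J$. Hence $w=w_0/z$ satisfies
$$\frac{g(w)}{w}=\frac{\gamma(g)\,z}{g(z)}\in R,\qquad \frac{g(w)}{w}\equiv c(g)\pmod J.$$

Finally, choose any linear lift $\alpha_0:U^*\to R$ of $\alpha$, and define $f$ by
$$\langle f,x\rangle=\frac1{|G|}\sum_g g\big(w\,\alpha_0(g^{-1}x)\big).$$
This map is equivariant. After division by $w$, each summand lies in $R$ and represents $\alpha(ga)\cdot g(\alpha(g^{-1}x))$, which equals $\alpha(x)$ by (i). ∎

### 3.4 Choosing the Pair

We must choose the pair before we know which variables span its realization. So we reserve enough disjoint sets that no $k-1$ variables can spoil them all.

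*Proof of Theorem 1.2.* Merging variables preserves the form of the parametrization, which gives one direction. For the other, we induct on $n$. If $n\le2k^2$, use the partition into singletons.

Let $n>2k^2$. By induction, $T$ has a realization after merging any pair of variables. In particular, $T$ is $G$-invariant. Fix one realization for each pair, and choose generic forms $a_1,\dots,a_n$ that give base points for all of them. The reference is the realization that merges $\{1,2\}$.

**Reserving sets.** By Lemma 3.1, choose disjoint sets $C_1,\dots,C_{k+1}$, each of size at most $k-1$, such that in the reference $C_t$ spans
$$\{3,\dots,n\}\setminus(C_1\cup\dots\cup C_{t-1}).$$
Let $Y=\{3,\dots,n\}\setminus\bigcup_tC_t$. By (2),
$$m_l^\circ(V_l^*)\subseteq R^\circ(C_t)\qquad\text{for all }l\in Y\text{ and all }t. \tag{5}$$

A set of variables *separates* $b,b'\in\Omega^\circ$ if $\bar f_l^\circ(b)\ne\bar f_l^\circ(b')$ for some $l$ in the set. Every set has a subset of size at most $k-1$ that separates the same pairs, since a partition of $\Omega^\circ$ can be strictly refined at most $k-1$ times. Choose disjoint sets $E_1,\dots,E_k\subseteq Y$, each of size at most $k-1$, such that $E_t$ separates the same pairs as $Y\setminus(E_1\cup\dots\cup E_{t-1})$.

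Including $1$ and $2$, we have used at most $2+(2k+1)(k-1)\le2k^2-1$ variables. Let $i,j$ be two unused ones.

**Transferring $i$ and $j$.** Take the realization that merges $\{i,j\}$. In it, let $A$ span $S=[n]\setminus\{i,j\}$, with $|A|\le k-1$. Then $A$ misses two of the sets $C_t$, say $C$ and $C'$, and one of the sets $E_t$, say $E$.

By (2) and (5), Lemma 3.2 gives a homomorphism $h:R_1\to Q$, and its second part applies to every $l\in E$. Define
$$\alpha_i=h\circ m_i^\circ,\qquad \alpha_j=h\circ m_j^\circ .$$
These maps send $a_i$ and $a_j$ to $1$. They satisfy condition (i) of Lemma 3.3, by Lemma 2.4(2) and the equivariance of $h$.

**Checking stabilizers.** Let $b$ be visible and $gb=b$. By Lemma 2.2(2), there is a state $b^\circ\in\Omega^\circ$ with $\mathrm{ev}_b\circ h=\mathrm{ev}_{b^\circ}$ on $R_1$. For $l\in E$, Lemma 3.2(2) gives
$$\mathrm{ev}_{b^\circ}(m_l^\circ(x))=\mathrm{ev}_b(m_l(x))\qquad\text{for all }x.$$
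So $\bar f_l^\circ(b^\circ)$ is a multiple of $\bar f_l(b)$, a vector fixed by $g$. It follows that
$$\bar f_l^\circ(gb^\circ)=g\bar f_l^\circ(b^\circ)=\bar f_l^\circ(b^\circ).$$
Thus $E$ does not separate $b^\circ$ from $gb^\circ$. By the choice of $E$, neither does $i$. Hence $g$ fixes $\bar f_i^\circ(b^\circ)$, and
$$\mathrm{ev}_b(\alpha_i(ga_i))=\frac{\langle\bar f_i^\circ(b^\circ),ga_i\rangle}{\langle\bar f_i^\circ(b^\circ),a_i\rangle}=1.$$
This is condition (ii) for $\alpha_i$. The same argument applies to $\alpha_j$.

**Splitting.** Lemma 3.3 now gives equivariant maps $f_i,f_j$ and units $w_i,w_j$. Let $u_{ij}$ be the unit belonging to the merged variable, and set
$$\pi'=\frac{\pi\,u_{ij}}{w_iw_j},\qquad Z=\sum_{b\in\Omega}\pi'(b)\,f_1(b)\otimes\cdots\otimes f_n(b).$$
For forms $x_1,\dots,x_n$, we have $Z(x)=\mu(\rho\,m_S(x_S))$, where
$$\rho=\frac{\langle f_i,x_i\rangle}{w_i}\cdot\frac{\langle f_j,x_j\rangle}{w_j}\in R.$$
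This element represents $h(r)$ for $r=m_i^\circ(x_i)m_j^\circ(x_j)$. So $Z(x)\in\mathcal O$, and
$$\overline{Z(x)}=T_\rho(a_i,a_j,x_S)=T^\circ_r(a_i,a_j,x_S)=T(x_i,x_j,x_S).$$
Thus $Z\to T$.

Since $T$ is invariant, the average of $Z$ over $G$ also tends to $T$. All the $f_l$ are equivariant, so averaging only replaces $\pi'$ by an invariant function. Therefore $T\in X(V_1,\dots,V_n)$. ∎

## 4 From Stars to Trees

The two reductions in this section are known. They go back to Allman and Rhodes [AR08] for the trivial group and to Draisma and Kuttler [DK09] in the equivariant setting. We include proofs of the set-theoretic versions that we use.

### 4.1 Shrinking the Leaf Spaces

For $T\in U_1\otimes\cdots\otimes U_q$, the *support* of $T$ at $s$ is the image of the linear map $\bigotimes_{t\ne s}U_t^*\to U_s$ defined by $T$. For an irreducible character $\lambda$ of $G$, let $e_\lambda$ be the isotypic projection.

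**Lemma 4.1.** *A tensor $T$ lies in $X(U_1,\dots,U_q)$ if and only if*

1. *$T$ is $G$-invariant;*
2. *each support $W$ satisfies $\dim e_\lambda W\le\dim e_\lambda V$ for all $\lambda$; and*
3. *$(\phi_1\otimes\cdots\otimes\phi_q)T\in X(V,\dots,V)$ for all equivariant linear maps $\phi_s:U_s\to V$.*

*Given the first two conditions, it suffices to check the third for one tuple of maps that are injective on the supports.*

*Proof.* Condition 1 is linear, and condition 2 is the vanishing of minors of size at most $k+1$. All three conditions are closed. They hold for parametrized tensors, because an equivariant map $B\to U_s$ extends to an equivariant linear map $V\to U_s$ whose image contains the support.

Conversely, conditions 1 and 2 say that each support is a submodule that embeds in $V$. By complete reducibility, an embedding extends to an equivariant map $\phi_s:U_s\to V$. For any such $\phi_s$, there is an equivariant $\psi_s:V\to U_s$ for which $\psi_s\phi_s$ is the identity on the support. Then $T=(\bigotimes\psi_s)(\bigotimes\phi_s)T\in X(U_1,\dots,U_q)$. ∎

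### 4.2 Gluing Along an Edge

We now allow each leaf of a tree to carry any $G$-module, with an equivariant map from $B$ to that module as the parameter of its edge. The root distribution can be absorbed into an adjacent edge. For an internal vertex $v$, let $\mathcal P_v$ be the partition of the leaves given by the components of $\mathcal T-v$.

**Lemma 4.2.** *We have $X(\mathcal T)=\bigcap_vX_{\mathcal P_v}$, where $v$ ranges over the internal vertices.*

*Proof.* Summing over the state at $v$ last shows that $X(\mathcal T)\subseteq X_{\mathcal P_v}$. For the converse, we induct on the number of internal vertices. If there is only one, there is nothing to prove.

Otherwise, an edge between two internal vertices splits the leaves into $S$ and $S'$. Form $\mathcal T_1$ by replacing the $S'$ side with one leaf carrying $V_{S'}$, and form $\mathcal T_2$ symmetrically. A tensor $T$ in the intersection lies in $X(\mathcal T_1)\cap X(\mathcal T_2)$ by induction.

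View $T$ as an equivariant map $V_{S'}^*\to V_S$. Its image embeds in $V$ by Lemma 4.1. So there are equivariant maps $\phi:V_S\to V$ and $\psi:V\to V_{S'}^*$ with $T=(T\psi)(\phi T)$.

Identify $V$ with $V^*$ using the basis $B$. Then $T\psi$ and $\phi T$ lie in the models of $\mathcal T_1$ and $\mathcal T_2$ in which the new leaf carries $V$. Composing parametrized tensors from these two models gives a parametrized tensor for $\mathcal T$, whose matrix on the chosen edge is the product of the two pendant matrices. By continuity, $T\in X(\mathcal T)$. ∎

### 4.3 The Degree Bound and the Membership Test

We use two standard facts [Hei83]. By Bézout's inequality, the closure of the image of $\mathbb C^N$ under a polynomial map of degree at most $q$ has degree at most $q^N$. Also, an irreducible affine variety of degree $D$ is the zero set of polynomials of degree at most $D$.

*Proof of Theorem 1.1.* By Lemma 4.2 and Theorem 1.2, $X(\mathcal T)$ is an intersection of varieties $X_{\mathcal P}$, where each $\mathcal P$ has $q\le2k^2$ blocks. By Lemma 4.1, each of these is defined by linear equations, minors of size at most $k+1$, and linear pullbacks of equations for $X(V,\dots,V)\subseteq V^{\otimes q}$.

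This last variety is parametrized by polynomials of degree $q$ in at most $qk^2\le2k^4$ variables. It is therefore cut out in degree at most $(2k^2)^{2k^4}$. ∎

*Proof of Theorem 1.4.* The varieties $X(V,\dots,V)$ with at most $2k^2$ leaves are defined over $\mathbb Q$. Fix a finite list of rational equations for each.

First check that $T$ is invariant. Then, for each internal vertex $v$, enumerate the coarsenings of $\mathcal P_v$ with at most $2k^2$ blocks. There are at most $(2k^2)^n\le(k^n)^3$ of them. For each, compute the supports by Gaussian elimination, and reject if one has dimension greater than $k$.

For each support $W$, compute a rational basis of $\mathrm{Hom}_G(W,V)$. It has at most $k^2$ elements. Injectivity is witnessed by a minor of degree at most $k$, so if an embedding exists, there is one with coefficients in $\{0,\dots,k\}$. Try all of these and reject if none is injective. Otherwise, apply the embeddings to $T$ and evaluate the fixed equations. Accept if they vanish for every partition considered.

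Correctness follows from Theorem 1.2 and Lemmas 4.1 and 4.2. ∎

## 5 Symmetric Border Rank Below the Order

We now prove Theorem 1.5. Let $T\in U^{\otimes d}$ be nonzero and symmetric, with border rank $k<d$. Take a realization with $k$ states for the trivial group, and a base point that uses one form $a\in U^*$ for all variables. Lemma 3.1 applies to this realization, including when $k=1$.

By that lemma, there is a variable $l_0$ such that $S=[d]\setminus\{l_0\}$ satisfies $\Lambda(S)=\Lambda$. Then $m_{l_0}(U^*)\subseteq R$, so $m_{l_0}$ induces an algebra homomorphism
$$\theta:\mathrm{Sym}(U^*)\to Q,\qquad\theta(a)=1.$$
Let $s$ be the largest degree of the minimal polynomial of $\theta(y)$, over all $y\in U^*$. Thus $1\le s\le k$. Say that a variable $l$ *agrees* if, for every $x$, the element $m_l(x)$ lies in $R$ and represents $\theta(x)$.

### 5.1 Many Variables Agree

**Lemma 5.1.** *At least $s$ variables agree.*

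*Proof.* The variable $l_0$ agrees. Let $P\subseteq S$ be a set of agreeing variables with $|P|<s$. It suffices to find another agreeing variable in $S\setminus P$.

We first show that $\delta(P)\ge|P|+1$, where $\delta$ is defined relative to $S$. The $Q$-module $\Lambda/J\Lambda$ is faithful, because $r\Lambda\subseteq J\Lambda$ implies $\bar\mu(r\Lambda)=0$. Since $\Lambda(P)\subseteq R$, this module is generated by the classes $v(x)$ of the products $\prod_{l\in S\setminus P}m_l(x_l)$.

Choose $y$ so that $\theta(y)$ has a minimal polynomial of degree $s$. For each of its finitely many proper monic divisors $\nu$, the map $x\mapsto\nu(\theta(y))v(x)$ is not identically zero. So for generic $x$, the vectors
$$v(x),\ \theta(y)v(x),\ \dots,\ \theta(y)^{s-1}v(x)$$
are independent. The first $|P|+1$ of them lie in the image of $W_P(x)$, as we see by assigning $y$ to some variables of $P$ and $a$ to the others. This proves the bound on $\delta(P)$.

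Lemma 3.1 now gives $P\subseteq A\subseteq S$ with $\Lambda(A)=\Lambda$ and $|A|\le k-1\le d-2$. Pick $l\in S\setminus A$. By (2), $m_l(U^*)\subseteq R$.

Evaluate $T$ with $x$ at $l$, arbitrary forms on $A$, and $a$ elsewhere. Exchanging the arguments at $l$ and $l_0$ does not change the value. Therefore
$$\bar\mu\big((m_l(x)-m_{l_0}(x))\,\Lambda(A)\big)=0.$$
Since $\Lambda(A)=\Lambda$, the difference lies in $J$, and $l$ agrees. ∎

### 5.2 Building a Symmetric Realization

The last step is a form of the apolarity argument for smoothable schemes; compare [BB14].

*Proof of Theorem 1.5.* Write $\mathcal S_t=\mathrm{Sym}^t(U^*)$ and $I_t=\mathcal S_t\cap\ker\theta$. Regard $T$ as a linear functional on $\mathcal S_d$. Placing a form from $I_s$ on $s$ agreeing variables produces an element of $J$. Hence $T$ vanishes on $I_s\mathcal S_{d-s}$.

We claim that $I_s\mathcal S_{d-s}=I_d$. Each $\theta(y)^s$ is a combination of lower powers of $\theta(y)$, and $\theta(a)=1$. Since the powers $y^s$ span $\mathcal S_s$, we get $\mathcal S_s=a\mathcal S_{s-1}+I_s$. Applying this repeatedly gives
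$$\mathcal S_d=a^{d-s}\mathcal S_s+I_s\mathcal S_{d-s}.$$
If $\theta(a^{d-s}\varphi)=0$ with $\varphi\in\mathcal S_s$, then $\varphi\in I_s$. This proves the claim.

Consequently $T=\ell\circ\theta$ on $\mathcal S_d$ for some linear functional $\ell:Q\to\mathbb C$. Since $R$ is a free $\mathcal O$-module, $\ell$ lifts to an $\mathcal O$-linear map $R\to\mathcal O$. Extend the lift to a $K$-linear functional $r\mapsto\sum_b\lambda_br(b)$ on $K^\Omega$. Then
$$\sum_{b\in\Omega}\lambda_b\left(\frac{f_{l_0}(b)}{u_{l_0}(b)}\right)^{\otimes d}\ \to\ T.$$
So the symmetric border rank of $T$ is at most $k$. The reverse inequality is immediate. ∎
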